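# Split equality problems for Bregman relatively nonexpansive semigroups without asymptotic regularity: random times and Cramér's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Izuchukwu and Mewomo solved split equality generalized equilibrium and fixed point problems for two Bregman relatively nonexpansive semigroups by a Halpern-type iteration. They required the semigroups to be uniformly asymptotically regular and uniformly Lipschitzian. We show that the same iteration needs neither hypothesis if each map is uniformly continuous on bounded sets and the evaluation times are perturbed by independent random variables with a common law that is not singular. The iterates then converge in mean to the Bregman projection of the anchor onto the solution set. They converge almost surely if the anchor weights are $o(1/\log n)$, and $O(1/\log n)$ does not suffice. Over the class of spaces whose balls embed uniformly into a Hilbert space, which includes $L^p$ for $1<p<\infty$, a law guarantees convergence in mean for all such problems if and only if it satisfies Cramér's condition. In particular, no prescribed deterministic sequence of times works for all of them. Finally, a deterministic restarted version of the iteration converges strongly with no asymptotic regularity and no continuity of the individual maps.

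**Keywords.** Bregman relatively nonexpansive semigroup; Cramér's condition; Generalized equilibrium problem; Halpern iteration; Split equality problem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space, and let $U=\{T(t)\}_{t\ge0}$ be a semigroup of self-maps of $C$. The fixed point problem for $U$ asks for an element of $Fix(U)=\bigcap_{t\ge0}Fix(T(t))$, that is, for a stationary state of the evolution.

Such a state is often subject to further constraints. Given $F,\phi:C\times C\to\mathbb R$, the generalized equilibrium problem asks for $x\in C$ with
$$F(x,x')+\phi(x,x')-\phi(x,x)\ge0\qquad\forall x'\in C.$$
Its solution set is written $GEP(F,\phi)$. The case $\phi=0$ is the equilibrium problem of Blum and Oettli [2], with solution set $EP(F)$.

Constraints in different spaces are coupled in the split feasibility problem of Censor and Elfving [3] and in the split equality problem of Moudafi [4]. Let $C\subset E_1$ and $Q\subset E_2$, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Let $V=\{S(t)\}_{t\ge0}$ be a semigroup on $Q$, and let $G,\psi$ be bifunctions on $Q$. We look for a point of
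$$\Gamma=\{(x,y):\ x\in Fix(U)\cap GEP(F,\phi),\ y\in Fix(V)\cap GEP(G,\psi),\ Ax=By\}.$$

Building on Halpern [5] and on Cholamjiak and Sunthrayuth [6], Abass, Izuchukwu and Mewomo [1] studied the iteration
$$\begin{cases}
u_n=res^f_{F,\phi}x_n,\qquad v_n=res^g_{G,\psi}y_n,\\
w_n=\Pi_C\nabla f^*[\nabla f(u_n)-\gamma_nA^*J(Au_n-Bv_n)],\\
z_n=\Pi_Q\nabla g^*[\nabla g(v_n)+\gamma_nB^*J(Au_n-Bv_n)],\\
x_{n+1}=\nabla f^*[\alpha_n\nabla f(a_1)+(1-\alpha_n)(\beta_n\nabla f(w_n)+(1-\beta_n)\nabla f(T(t_n)w_n))],\\
y_{n+1}=\nabla g^*[\alpha_n\nabla g(a_2)+(1-\alpha_n)(\beta_n\nabla g(z_n)+(1-\beta_n)\nabla g(S(s_n)z_n))].
\end{cases}\tag{1.1}$$
Here $(a_1,a_2)$ is the anchor, $J=J^p_{E_3}$ is the generalized duality mapping, and
$$\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<\inf_n\beta_n\le\sup_n\beta_n<1.\tag{1.2}$$
The other notation is explained in Section 2. Their main result is the following; see Remark 3.1 for the form of its hypotheses.

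**Theorem 1.1** ([1, Theorem 3.1]). *Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth, and let $f,g$ be the functions $\frac1p\|\cdot\|^p$. Let the bifunctions satisfy Assumptions 2.1 and 2.2, and let $\Gamma\neq\emptyset$. Let $U,V$ be Bregman relatively nonexpansive semigroups that are uniformly asymptotically regular (u.a.r.) and uniformly Lipschitzian. If (1.2) holds, $t_n,s_n\to\infty$, and the step sizes satisfy (3.1), then (1.1) converges strongly to a point of $\Gamma$.*

Later papers treat multiple-set versions, reflexive spaces and step sizes that do not use operator norms; see [7, 8]. Our concern is the u.a.r. hypothesis, which is also made in [6]. It excludes every semigroup with a nonconstant periodic orbit, even the rotations of the plane. For *nonexpansive* semigroups it can be avoided by integral means [9], by hybrid projections [10], or by the following theorem of Suzuki.

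**Theorem 1.2** ([11]). *Let $U$ be a continuous nonexpansive semigroup on a bounded closed convex subset $C$ of a Hilbert space, and let $a,x_1\in C$. If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then*
$$x_{n+1}=\alpha_na+\tfrac12(1-\alpha_n)\big(T(1)x_n+T(\sqrt2)x_n\big)$$
*converges strongly to a point of $Fix(U)$.*

For a relatively nonexpansive semigroup, an individual map $I-T(t)$ need not be demiclosed. The definition only controls sequences that are asymptotically fixed for all $t$ simultaneously, whereas (1.1) tests one time per step. We bridge this gap by taking
$$t_n=\tau_n+\theta_n,\qquad s_n=\sigma_n+\theta_n,\tag{1.3}$$
where $\tau_n,\sigma_n\ge0$ are arbitrary prescribed numbers and the $\theta_n$ are independent with a common law $\mu$ on $[0,\infty)$. Random selection of operators is an established device; recent examples are Madariaga's stochastic Haugazeau method [12] and Iiduka's stochastic Halpern method [13]. The question here is which laws detect the whole semigroup. The answer involves *Cramér's condition*
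$$\limsup_{|\omega|\to\infty}|\hat\mu(\omega)|<1,\qquad\text{where }\hat\mu(\omega)=\int e^{i\omega\theta}\,d\mu(\theta).\tag{C}$$

Our standing assumptions, listed in Section 3, cover all uniformly convex and uniformly smooth spaces. Under them we prove the following.

1. Suppose that each $T(t)$ and $S(t)$ is uniformly continuous on bounded sets. Then (1.1) converges in mean, without u.a.r., whenever $\mu$ is not singular. If the balls of $E_1,E_2$ embed uniformly into a Hilbert space, (C) suffices. The convergence is almost sure if $\alpha_n\log n\to0$ (Theorem 3.1).
2. If (C) fails, then for every choice of $\tau_n,\alpha_n,\beta_n$ the iteration fails for some uniformly Lipschitzian relatively nonexpansive semigroup in Hilbert space. This covers all prescribed deterministic times (Theorem 3.2).
3. With restarts and adaptively chosen times, both the u.a.r. and the Lipschitz hypotheses can be deleted, with nothing in their place and no randomness (Theorem 3.3).

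Theorem 1.1 itself is recovered without its Lipschitz hypothesis (Corollary 3.2).

## 2. Preliminaries

Let $E$ be a reflexive real Banach space. Let $f:E\to\mathbb R$ be convex and Fréchet differentiable, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its Bregman distance is
$$D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$

**Definition 2.1.** We call $f$ *regular* if:

- (R1) $\nabla f:E\to E^*$ is bijective, and $\nabla f$ and its inverse $\nabla f^*$ are bounded and uniformly continuous on bounded sets;
- (R2) for bounded sequences, $D_f(x_k,y_k)\to0$ implies $x_k-y_k\to0$;
- (R3) all sets $\{x:D_f(z,x)\le r\}$ are bounded.

If $E$ is uniformly convex and uniformly smooth, then $\frac1p\|\cdot\|^p$ is regular for every $p>1$; see [14, 15]. Expanding the definition of $D_f$ gives
$$D_f(z,y)=D_f(z,x)+D_f(x,y)+\langle\nabla f(x)-\nabla f(y),z-x\rangle.\tag{2.1}$$
Likewise, for $\beta\in[0,1]$ and $b=\nabla f^*(\beta\nabla f(x)+(1-\beta)\nabla f(y))$,
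$$D_f(z,b)=\beta[D_f(z,x)-D_f(b,x)]+(1-\beta)[D_f(z,y)-D_f(b,y)].\tag{2.2}$$

In the rest of this section, $f$ is regular and $C\subset E$ is nonempty, closed and convex.

**Assumption 2.1.** For all $x,y,z\in C$: $F(x,x)=0$; $F(x,y)+F(y,x)\le0$; $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$; and $F(x,\cdot)$ is convex and lower semicontinuous.

**Assumption 2.2.** The bifunction $\phi$ is continuous, convex in its second argument, and skew-symmetric in the usual sense: $\phi(x,x)-\phi(x,y)-\phi(y,x)+\phi(y,y)\ge0$.

Let $H$ satisfy Assumption 2.1. For each $x\in E$ there is a unique $R_Hx\in C$ such that
$$H(R_Hx,y)+\langle\nabla f(R_Hx)-\nabla f(x),y-R_Hx\rangle\ge0\qquad\forall y\in C;\tag{2.3}$$
see [16]. For $H=0$, this is the Bregman projection $\Pi_Cx$, the minimizer of $D_f(\cdot,x)$ on $C$. Under Assumptions 2.1 and 2.2, the bifunction $H(x,y)=F(x,y)+\phi(x,y)-\phi(x,x)$ satisfies Assumption 2.1. In that case $EP(H)=GEP(F,\phi)$, and $R_H$ is the resolvent $res^f_{F,\phi}$ of [17].

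**Lemma 2.1.** *Let $H$ satisfy Assumption 2.1, let $EP(H)\ne\emptyset$, and put $R=R_H$.*

(a) *$EP(H)=\{z\in C:H(y,z)\le0\ \forall y\in C\}$, and this set is closed and convex.*

(b) *$D_f(z,Rx)+D_f(Rx,x)\le D_f(z,x)$ for $z\in EP(H)$ and $x\in E$.*

(c) *$R$ is continuous. If $x_k\rightharpoonup x$ and $Rx_k-x_k\to0$, then $x\in EP(H)$.*

*Proof.* Parts (a) and (b) are standard [2, 16]. By (b) and (R3), $R$ is bounded on bounded sets. Adding (2.3) for $x$ and for $x'$ gives
$$D_f(Rx,Rx')\le\langle\nabla f(Rx)-\nabla f(Rx'),Rx-Rx'\rangle\le\langle\nabla f(x)-\nabla f(x'),Rx-Rx'\rangle,$$
so $R$ is continuous by (R2). For the last assertion, monotonicity and (2.3) give
$$H(y,Rx_k)\le\langle\nabla f(Rx_k)-\nabla f(x_k),y-Rx_k\rangle\to0.$$
Now use the weak lower semicontinuity of $H(y,\cdot)$ and (a). ∎

A *semigroup* on $C$ is a family $U$ of maps $T(t):C\to C$, $t\ge0$, with $T(0)=I$, $T(t+s)=T(t)T(s)$, and continuous orbits $t\mapsto T(t)x$. A sequence $\{w_k\}\subset C$ is *asymptotically fixed* if $T(t)w_k-w_k\to0$ for every $t\ge0$.

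**Definition 2.2.** The semigroup $U$ is *Bregman relatively nonexpansive* if $Fix(U)\neq\emptyset$, every weak limit of an asymptotically fixed sequence lies in $Fix(U)$, and
$$D_f(z,T(t)x)\le D_f(z,x)\qquad(z\in Fix(U),\ x\in C,\ t\ge0).\tag{2.4}$$

This is the form in which the notion is used in the proof in [1]. A point $z\in C$ is in $Fix(U)$ if and only if it satisfies the inequality in (2.4) for all $x,t$; for the "if" part take $x=z$. These inequalities are affine in $z$, so $Fix(U)$ is closed and convex. By (R3), the orbit of a bounded set is bounded.

The semigroup is *uniformly Lipschitzian* if its maps have a common Lipschitz constant. It is *u.a.r.* if, for each $s\ge0$, $T(s)T(t)x-T(t)x\to0$ as $t\to\infty$, uniformly on bounded sets. By (R1), this agrees with the definition in [1, 6].

We say that $E$ has *property (U)* if its closed unit ball, and hence every ball, is uniformly homeomorphic to a subset of a Hilbert space. The Mazur map shows that $L^p$, $1<p<\infty$, and its closed subspaces have this property [18, Chapter 9].

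The next lemma is the key to Theorem 3.1. The use of a subgroup of times goes back to Suzuki [11], who applied it to exact fixed points. Moving almost invariant vectors into Hilbert space by a uniform homeomorphism is familiar from rigidity theory; see [19].

**Lemma 2.2.** *Let $U$ be a Bregman relatively nonexpansive semigroup on $C$, each of whose maps is uniformly continuous on bounded sets. Let $\mu$ be a Borel probability measure on $[0,\infty)$ such that either*

(a) *$\mu$ is not singular with respect to Lebesgue measure, or*

(b) *$\mu$ satisfies (C) and $E$ has property (U).*

*Let $\{w_k\}\subset C$ be bounded and let $\tau_k\ge0$. If $T(\tau_k+\theta)w_k-w_k\to0$ for $\mu$-almost every $\theta$, then $\{w_k\}$ has an asymptotically fixed subsequence.*

*Proof.* For $s,t\ge0$, write $s\sim t$ if $T(s)w_k-T(t)w_k\to0$. This is an equivalence relation. By the uniform continuity of $T(r)$, $s\sim t$ implies $s+r\sim t+r$ for every $r\ge0$.

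Let $P=\{t\ge0:t\sim0\}$. If $s\in P$, then $t+s\sim t$, so $t\in P$ if and only if $t+s\in P$. Thus $\Sigma=P\cup(-P)$ is a subgroup of $\mathbb R$, and
$$s,t\ge0,\quad s-t\in\Sigma\quad\Longrightarrow\quad s\sim t.\tag{2.5}$$
Passing to a subsequence can only enlarge $\Sigma$, and our aim is to reach $\Sigma=\mathbb R$. By Steinhaus's theorem, $Z-Z$ is a neighbourhood of $0$ whenever $Z$ has positive Lebesgue measure. It therefore suffices to find such a set with $Z-Z\subset\Sigma$.

Let $\Theta$ be a Borel set with $\mu(\Theta)=1$ on which the assumed convergence holds. For $\theta'<\theta$ in $\Theta$,
$$T(\theta-\theta')w_k-w_k=\big[T(\theta-\theta')w_k-T(\theta-\theta')T(\tau_k+\theta')w_k\big]+\big[T(\tau_k+\theta)w_k-w_k\big]\to0 .$$
Hence $\Theta-\Theta\subset\Sigma$. In case (a), $\Theta$ has positive Lebesgue measure, and we are done.

In case (b), $\mu$ is not a point mass, so $P$ contains some $\ell>0$. Take a ball containing all the points $T(s)w_k$, and a uniform homeomorphism $\Psi$ of this ball onto a subset of a Hilbert space, which we may take complex. The map $\Psi$ is bounded, being uniformly continuous on a ball. Let $\chi_k$ be the $\ell$-periodic function on $\mathbb R$ with
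$$\chi_k(s)=\Psi(T(s)w_k)\qquad(0\le s<\ell).$$

If $s\in\mathbb R$ and $t\in\Sigma$, the representatives of $s+t$ and $s$ in $[0,\ell)$ differ by an element of $\Sigma$. So $\chi_k(s+t)-\chi_k(s)\to0$ by (2.5). Let $c_{k,m}$, $m\in\mathbb Z$, be the Fourier coefficients of $\chi_k$. Parseval's identity and dominated convergence give
$$2\sum_{m\in\mathbb Z}\Big(1-\big|\hat\mu(\tfrac{2\pi m}{\ell})\big|^2\Big)\|c_{k,m}\|^2=\iint\frac1\ell\int_0^\ell\|\chi_k(s+\theta-\theta')-\chi_k(s)\|^2\,ds\,d\mu(\theta)\,d\mu(\theta')\to0 .$$

If $|\hat\mu(\omega)|=1$ for some $\omega\ne0$, then $e^{i\omega\theta}$ is constant $\mu$-almost everywhere. Then $|\hat\mu|=1$ at all integer multiples of $\omega$, contrary to (C). Together with (C), this shows that $\sup_{m\ne0}|\hat\mu(2\pi m/\ell)|<1$. Consequently $\chi_k-c_{k,0}\to0$ in $L^2(0,\ell)$.

Pass to a subsequence along which this convergence holds at every point of a set $Z\subset[0,\ell)$ of full Lebesgue measure. For $s'<s$ in $Z$, the uniform continuity of $\Psi^{-1}$ gives $s\sim s'$. Adding $\ell-s'$, we obtain $\ell+s-s'\sim\ell\sim0$, so $s-s'\in\Sigma$. Thus $Z-Z\subset\Sigma$. ∎

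We also use the following elementary fact without further comment. If $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, and $r_{n+1}\le(1-\alpha_n)r_n+\varepsilon\alpha_n$ for all large $n$, then $\limsup r_n\le\varepsilon$.

## 3. Main Results

The following are our *standing assumptions*.

- $E_1,E_2$ are reflexive, with regular functions $f,g$, and $C\subset E_1$, $Q\subset E_2$ are nonempty, closed and convex.
- $p>1$, and $J=J^p_{E_3}$ is single-valued and continuous, as it is when $E_3$ is uniformly smooth. Recall that $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$.
- $F,G$ satisfy Assumption 2.1, and $\phi,\psi$ satisfy Assumption 2.2.
- $U,V$ are Bregman relatively nonexpansive for $f,g$ respectively, and $\Gamma\ne\emptyset$.
- Condition (1.2) holds, and the step sizes are admissible in the sense defined below.

Put $X=E_1\times E_2$, $K=C\times Q$ and $h(x,y)=f(x)+g(y)$. The function $h$ is regular, and we write $D=D_h$. Set
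$$L(x,y)=Ax-By,\quad R(x,y)=(res^f_{F,\phi}x,\,res^g_{G,\psi}y),\quad\mathbf T(t,s)(x,y)=(T(t)x,S(s)y).$$
Write $\mathbf x_n=(x_n,y_n)$, $\mathbf w_n=(w_n,z_n)$ and $\mathbf a=(a_1,a_2)$. The set $\Gamma$ is closed and convex, so $\mathbf x^*=\Pi_\Gamma\mathbf a$ is well defined. Finally, let
$$\Xi(\mathbf u,\gamma)=\nabla h^*(\nabla h(\mathbf u)-\gamma L^*JL\mathbf u).$$

The step size in (1.1) may depend on $(u_n,v_n)$, so we regard it as a Borel function $\gamma_n:K\to(0,\infty)$. The step sizes are *admissible* if there is $\kappa\in(0,1)$ such that

- (S1) $D(\mathbf u,\Xi(\mathbf u,\gamma_n(\mathbf u)))\le\kappa\gamma_n(\mathbf u)\|L\mathbf u\|^p$ for all $n$ and all $\mathbf u\in K$;
- (S2) $\inf\{\gamma_n(\mathbf u):n\ge1,\ \mathbf u\in K,\ \|\mathbf u\|\le r,\ \|L\mathbf u\|\ge\varepsilon\}>0$ for all $r,\varepsilon>0$.

Ordinary backtracking always gives admissible steps: take the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ that satisfies the inequality in (S1). Indeed, for $\boldsymbol\xi=\Xi(\mathbf u,\gamma)$,
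$$D(\mathbf u,\boldsymbol\xi)\le\langle\nabla h(\mathbf u)-\nabla h(\boldsymbol\xi),\mathbf u-\boldsymbol\xi\rangle\le\gamma\|L\|\,\|L\mathbf u\|^{p-1}\|\mathbf u-\boldsymbol\xi\|,$$
and by (R1), $\|\mathbf u-\boldsymbol\xi\|\to0$ as $\gamma\to0$, uniformly for bounded $\mathbf u$.

**Remark 3.1.** In the setting of Theorem 1.1, let $q=p/(p-1)$. Let $C_q,D_q$ be the constants $c$, for $E_1^*$ and $E_2^*$, in the inequality $\|x-y\|^q\le\|x\|^q-q\langle J^qx,y\rangle+c\|y\|^q$ of [15]. This inequality gives
$$D(\mathbf u,\Xi(\mathbf u,\gamma))\le\frac{\gamma^q}q(C_q\|A\|^q+D_q\|B\|^q)\|L\mathbf u\|^p.$$
Hence numbers $\gamma_n$ are admissible if
$$\inf_n\gamma_n>0,\qquad(C_q\|A\|^q+D_q\|B\|^q)\sup_n\gamma_n^{q-1}<q.\tag{3.1}$$

The statement printed in [1] bounds the two terms separately, which is not enough. For example, take all spaces and sets equal to $\mathbb R$, $p=2$, $A=B=I$, identity semigroups, and zero bifunctions and anchor. The separate bounds allow $\gamma_n=3/2$, which gives $x_{n+1}-y_{n+1}=-2(1-\alpha_n)(x_n-y_n)$. In Theorem 1.1 we have also taken the resolvents with respect to $\frac1p\|\cdot\|^p$, as inequality (3.5) of [1] presupposes.

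Define
$$M=\max\{D(\mathbf x^*,\mathbf a),D(\mathbf x^*,\mathbf x_1)\},\qquad\mathcal B=\{\mathbf x\in X:D(\mathbf x^*,\mathbf x)\le M\},$$
$$e(\mathbf x)=D(\mathbf x^*,\mathbf a)-D(\mathbf x,\mathbf a).$$
The set $\mathcal B$ is bounded. The function $e$ is weakly upper semicontinuous and Lipschitz on bounded sets. Moreover, $e\le M$ on $X$ and $e\le0$ on $\Gamma$.

Step $n$ of (1.1), applied to a point $\mathbf x$ with times $t,s$, computes
$$\mathbf u=R\mathbf x,\qquad\boldsymbol\xi=\Xi(\mathbf u,\gamma_n(\mathbf u)),\qquad\mathbf w=\Pi_K\boldsymbol\xi,\qquad\tilde{\mathbf w}=\mathbf T(t,s)\mathbf w,$$
$$\mathbf b=\nabla h^*(\beta_n\nabla h(\mathbf w)+(1-\beta_n)\nabla h(\tilde{\mathbf w})),\qquad\mathbf x_+=\nabla h^*(\alpha_n\nabla h(\mathbf a)+(1-\alpha_n)\nabla h(\mathbf b)).$$
Note that $\mathbf w$ does not depend on $t,s$. Put $d_n(\mathbf x;t,s)=D(\mathbf x^*,\mathbf x)-D(\mathbf x^*,\mathbf b)$. Along the iteration we abbreviate $d_n=d_n(\mathbf x_n;t_n,s_n)$ and $\Delta_n=D(\mathbf x^*,\mathbf x_n)$.

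**Lemma 3.1.** *If $\mathbf x\in\mathcal B$, then the six points above lie in $\mathcal B$, and*
$$d_n(\mathbf x;t,s)\ge D(\mathbf u,\mathbf x)+(1-\kappa)\gamma_n(\mathbf u)\|L\mathbf u\|^p+D(\mathbf w,\boldsymbol\xi)+\beta_nD(\mathbf b,\mathbf w)+(1-\beta_n)D(\mathbf b,\tilde{\mathbf w}).\tag{3.2}$$
*For any choice of times, $\{\mathbf x_n\}\subset\mathcal B$ and*
$$\Delta_{n+1}\le(1-\alpha_n)(\Delta_n-d_n)+\alpha_ne(\mathbf x_{n+1}).\tag{3.3}$$

*Proof.* Lemma 2.1(b) gives
$$D(\mathbf x^*,\mathbf u)\le D(\mathbf x^*,\mathbf x)-D(\mathbf u,\mathbf x),\qquad D(\mathbf x^*,\mathbf w)\le D(\mathbf x^*,\boldsymbol\xi)-D(\mathbf w,\boldsymbol\xi).$$
Since $L\mathbf x^*=0$, (2.1) and (S1) give
$$D(\mathbf x^*,\boldsymbol\xi)=D(\mathbf x^*,\mathbf u)+D(\mathbf u,\boldsymbol\xi)-\gamma_n(\mathbf u)\|L\mathbf u\|^p\le D(\mathbf x^*,\mathbf u)-(1-\kappa)\gamma_n(\mathbf u)\|L\mathbf u\|^p.$$
By (2.4), $D(\mathbf x^*,\tilde{\mathbf w})\le D(\mathbf x^*,\mathbf w)$. Hence (2.2) gives
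$$D(\mathbf x^*,\mathbf b)\le D(\mathbf x^*,\mathbf w)-\beta_nD(\mathbf b,\mathbf w)-(1-\beta_n)D(\mathbf b,\tilde{\mathbf w}).$$
These inequalities yield (3.2) and place the first five points in $\mathcal B$. A second use of (2.2) gives $D(\mathbf x^*,\mathbf x_+)\le(1-\alpha_n)D(\mathbf x^*,\mathbf b)+\alpha_ne(\mathbf x_+)\le M$, which proves the rest. ∎

**Lemma 3.2.** *Let $n_k\to\infty$, $\mathbf x^k\in\mathcal B$ and $d_{n_k}(\mathbf x^k;t^k,s^k)\to0$. Mark the corresponding intermediate points with a superscript $k$. Then*
$$\tilde{\mathbf w}^k-\mathbf w^k\to0,\qquad e(\mathbf x^k_+)-e(\mathbf x^k)\to0.$$
*If, in addition, all weak cluster points of $\{\mathbf w^k\}$ lie in $Fix(U)\times Fix(V)$, then $\limsup_ke(\mathbf x^k)\le0$.*

*Proof.* Every term on the right of (3.2) tends to zero. Thus $L\mathbf u^k\to0$ by (S2), and $D(\mathbf u^k,\boldsymbol\xi^k)\to0$ by (S1). By (R2), the mutual distances of $\mathbf x^k,\mathbf u^k,\boldsymbol\xi^k,\mathbf w^k,\mathbf b^k,\tilde{\mathbf w}^k$ tend to zero. Since $\alpha_{n_k}\to0$, (R1) gives $\mathbf x^k_+-\mathbf b^k\to0$. This proves the first assertion.

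By Lemma 2.1(c) and $L\mathbf u^k\to0$, every weak cluster point of $\{\mathbf x^k\}$ solves both equilibrium problems and lies in $\ker L$. Under the additional hypothesis it lies in $\Gamma$. The last assertion now follows from reflexivity and the weak upper semicontinuity of $e$. ∎

The next lemma is a form of the usual two-case argument for Halpern iterations; compare [20].

**Lemma 3.3.** *Suppose that, along every subsequence on which $\mathbf T(t_n,s_n)\mathbf w_n-\mathbf w_n\to0$, all weak cluster points of $\mathbf w_n$ lie in $Fix(U)\times Fix(V)$. Then $\mathbf x_n\to\mathbf x^*$.*

*Proof.* Fix $\varepsilon>0$. There is $\delta>0$ such that, for large $n$, $d_n\le\delta$ implies $e(\mathbf x_{n+1})\le\varepsilon$. Otherwise some subsequence would contradict Lemma 3.2. If instead $d_n>\delta$ and $n$ is large, then $(1-\alpha_n)d_n\ge\alpha_nM$. In both cases, (3.3) gives $\Delta_{n+1}\le(1-\alpha_n)\Delta_n+\varepsilon\alpha_n$. Hence $\Delta_n\to0$, and (R2) completes the proof. ∎

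**Theorem 3.1.** *Under the standing assumptions, suppose that each $T(t)$ and each $S(t)$ is uniformly continuous on bounded sets. Let the times be given by (1.3), and assume that either*

(a) *$\mu$ is not singular with respect to Lebesgue measure, or*

(b) *$\mu$ satisfies (C), and $E_1,E_2$ have property (U).*

*Then, for all $\mathbf a,\mathbf x_1\in X$, the sequence (1.1) satisfies*
$$\mathbb E\|\mathbf x_n-\Pi_\Gamma\mathbf a\|^r\to0\qquad(1\le r<\infty).$$
*If also $\alpha_n\log n\to0$, then $\mathbf x_n\to\Pi_\Gamma\mathbf a$ in norm almost surely.*

*Proof.* Let $\mathcal F_n$ be the $\sigma$-algebra generated by $\theta_1,\dots,\theta_{n-1}$. The maps in (1.1) are continuous in the space variable, the orbits are continuous in time, and $\gamma_n$ is Borel. Approximating the times by countably valued random variables, we see by induction that $\mathbf x_n$ is strongly $\mathcal F_n$-measurable. The function $d_n(\mathbf x;\tau_n+\theta,\sigma_n+\theta)$ is Borel in $\mathbf x$ and continuous in $\theta$, hence jointly measurable. Fix $\varepsilon>0$.

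**Step 1.** We claim that there are $\delta\in(0,1)$ and $N$ such that, for all $n\ge N$, $\mathbf x\in\mathcal B$ and $t,s\ge0$,
$$d_n(\mathbf x;t,s)\le\delta\ \Longrightarrow\ e(\mathbf x_+)\le e(\mathbf x)+\varepsilon,\tag{3.4}$$
$$e(\mathbf x)>\varepsilon\ \Longrightarrow\ \mu\{\theta:d_n(\mathbf x;\tau_n+\theta,\sigma_n+\theta)>\delta\}\ge\delta.\tag{3.5}$$
Both statements persist when $\delta$ decreases and $N$ increases, so they can be proved separately. The first follows from Lemma 3.2 by contradiction.

Suppose the second fails for all $\delta$ and $N$. Then there are $n_k\to\infty$ and $\mathbf x^k\in\mathcal B$ with $e(\mathbf x^k)>\varepsilon$ such that
$$d_{n_k}(\mathbf x^k;\tau_{n_k}+\theta,\sigma_{n_k}+\theta)\to0$$
in $\mu$-measure. Along a subsequence, this holds for $\mu$-almost every $\theta$. For each such $\theta$, Lemma 3.2 gives
$$\mathbf T(\tau_{n_k}+\theta,\sigma_{n_k}+\theta)\mathbf w^k-\mathbf w^k\to0,$$
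where $\mathbf w^k$ does not depend on $\theta$.

Apply Lemma 2.2 to $U$ and then to $V$. Along a further subsequence, both components of $\mathbf w^k$ are asymptotically fixed, so its weak cluster points lie in $Fix(U)\times Fix(V)$. Lemma 3.2, used with any one of these $\theta$, gives $\limsup e(\mathbf x^k)\le0$. This contradiction proves the claim.

**Step 2.** Increase $N$ so that $\alpha_n\le\frac12$ and $M\alpha_n\le\delta^2/2$ for $n\ge N$. Define
$$Z_n=\mathbf 1_{\{e(\mathbf x_n)>\varepsilon\}}\Big(M\alpha_n-\frac\delta2\mathbf 1_{\{d_n>\delta\}}\Big).$$
Then
$$\Delta_{n+1}\le(1-\alpha_n)\Delta_n+2\varepsilon\alpha_n+Z_n\qquad(n\ge N).\tag{3.6}$$
Indeed, if $e(\mathbf x_n)>\varepsilon$, this follows from (3.3) and $e\le M$. If $e(\mathbf x_n)\le\varepsilon$ and $d_n>\delta$, use also $M\alpha_n\le\delta/2$. In the remaining case, (3.4) gives $e(\mathbf x_{n+1})\le2\varepsilon$.

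Since $\theta_n$ is independent of $\mathcal F_n$, (3.5) gives
$$\mathbb P(d_n>\delta\mid\mathcal F_n)\ge\delta\quad\text{on }\{e(\mathbf x_n)>\varepsilon\}.\tag{3.7}$$
Hence $\mathbb EZ_n\le0$, and (3.6) yields $\limsup\mathbb E\Delta_n\le2\varepsilon$. As $\varepsilon$ was arbitrary, $\mathbb E\Delta_n\to0$. By (R2), $\mathbf x_n\to\mathbf x^*$ in probability. Since $\mathcal B$ is bounded, all moments of $\|\mathbf x_n-\mathbf x^*\|$ tend to zero.

**Step 3.** Assume $\alpha_n\log n\to0$, and put $\lambda_m=2\varepsilon^{-1}\log m$. Then $\lambda_m\to\infty$ and $\sup_{n\ge m}\lambda_m\alpha_n\to0$. By (3.7), for all large $m$ and all $n\ge m$,
$$\mathbb E\big(\exp(\lambda_mZ_n)\mid\mathcal F_n\big)\le\max\Big\{1,\ \exp(\lambda_mM\alpha_n)\big(1-\delta+\delta\exp(-\lambda_m\delta/2)\big)\Big\}=1.$$
So $\exp(\lambda_m\sum_{k=m}^nZ_k)$, $n\ge m$, is a positive supermartingale with mean at most one. The maximal inequality gives
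$$\mathbb P\Big(\sup_{n\ge m}\sum_{k=m}^nZ_k>\varepsilon\Big)\le m^{-2}.$$
By the Borel–Cantelli lemma, there is almost surely an $m_0\ge N$ such that $\sum_{k=m}^nZ_k\le\varepsilon$ whenever $n\ge m\ge m_0$.

Fix $n\ge m_0$. Put $\pi_k=\prod_{j=k+1}^n(1-\alpha_j)$ for $m_0\le k\le n$, and $\pi_{m_0-1}=0$. These numbers increase to $\pi_n=1$, so
$$\sum_{k=m_0}^n\pi_kZ_k=\sum_{m=m_0}^n(\pi_m-\pi_{m-1})\sum_{k=m}^nZ_k\le\varepsilon .$$
Iterating (3.6) now gives
$$\Delta_{n+1}\le M\prod_{j=m_0}^n(1-\alpha_j)+3\varepsilon.$$
Thus $\limsup\Delta_n\le3\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence and apply (R2). ∎

We next show that (C) cannot be weakened. Taking $\mu$ to be the point mass at $0$, we also see that no prescribed choice of times allows u.a.r. to be deleted from Theorem 1.1.

**Theorem 3.2.** *Suppose that $\mu$ fails (C). Let $\tau_n\ge0$ be arbitrary, let (1.2) hold, and let $t_n$ be given by (1.3). Then there are a separable Hilbert space with closed unit ball $C$, points $a_1,x_1\in C$, and a uniformly Lipschitzian semigroup $U$ on $C$ with the following properties. The semigroup is Bregman relatively nonexpansive for $\frac12\|\cdot\|^2$, $Fix(U)=\{0\}$, and the sequence*
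$$x_{n+1}=\alpha_na_1+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)T(t_n)x_n\big)\tag{3.8}$$
*satisfies $\limsup\|x_n\|\ge\frac12$ almost surely and $\limsup\mathbb E\|x_n\|\ge\frac12$.*

Iteration (3.8) is (1.1) with $Q=\{0\}$, $A=B=0$ and zero bifunctions.

*Proof.* **Step 1: frequencies that the times do not detect.** Choose $\nu_l\to\infty$ with $|\hat\mu(\nu_l)|\to1$. After a diagonal extraction, $\hat\mu(\nu_l)$ converges, $e^{i\nu_l\tau_n}$ converges for each $n$, and $\nu_{l+1}-\nu_l\to\infty$. We have
$$\mathbb E|e^{i\nu_l\theta_n}-\hat\mu(\nu_l)|^2=1-|\hat\mu(\nu_l)|^2\to0.$$
So, for each $n$, $e^{i\nu_lt_n}$ converges in probability to a constant of modulus one. Therefore $e^{i(\nu_{l+1}-\nu_l)t_n}\to1$ in probability.

Choose $N_j$ with $A_j:=\sum_{n\le N_j}\alpha_n\ge j^2$. Among the differences $\nu_{l+1}-\nu_l$, choose numbers $\omega_j>0$ with $\omega_{j+1}\ge3\omega_j$ such that
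$$\prod_{n\le N_j}|\cos(\omega_jt_n/2)|\ge\tfrac12\tag{3.9}$$
has probability at least $1-2^{-j}$. Almost surely, (3.9) holds for all large $j$.

**Step 2: the semigroup.** Regard complex $\ell^2$ as a real Hilbert space, and let $C$ be the closed unit ball of $\mathbb R\oplus\ell^2$. Let $O(t)\zeta=(e^{i\omega_jt}\zeta_j)_{j\ge1}$, a strongly continuous unitary group. For $(\lambda,\zeta)\in C$, put $\eta=e^{2\lambda}\zeta$ and define $T(t)(\lambda,\zeta)=(\Lambda(t),Y(t))$ by
$$\Lambda'=-\Lambda+2\|\eta\|^2e^{-4\Lambda},\qquad\Lambda(0)=\lambda,\qquad Y(t)=e^{-2\Lambda(t)}O(t)\eta .$$
Then $\Lambda'=2\|Y\|^2-\Lambda$ and $(\|Y\|^2)'=-4\Lambda'\|Y\|^2$, whence
$$(\Lambda^2+\|Y\|^2)'=-2(\Lambda')^2\le0.$$
So the solution exists for all $t\ge0$, and $\|T(t)x\|\le\|x\|$. In the coordinates $(\lambda,\eta)$, the evolution consists of the group $O(t)$, which preserves $\|\eta\|$, and an autonomous scalar equation. Hence $U=\{T(t)\}$ is a semigroup on $C$.

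For two solutions, the mean value theorem gives
$$(\Lambda-\tilde\Lambda)'=-k(t)(\Lambda-\tilde\Lambda)+2(\|\eta\|^2-\|\tilde\eta\|^2)e^{-4\tilde\Lambda},\qquad k(t)\ge1.$$
Consequently, for all $t\ge0$,
$$|\Lambda(t)-\tilde\Lambda(t)|\le|\lambda-\tilde\lambda|+2e^4\big|\|\eta\|^2-\|\tilde\eta\|^2\big|.$$
The change of coordinates and its inverse are Lipschitz on bounded sets. So $U$ is uniformly Lipschitzian.

Since $\omega_{j+1}\ge3\omega_j$, each closed interval of length $\pi/\omega_j$ contains a closed interval of length $\pi/\omega_{j+1}$ on which $\cos\omega_{j+1}t\le0$. Nested intervals give $t_*>0$ with $\cos\omega_jt_*\le0$ for all $j$. Then $\langle\zeta,Y(t_*)\rangle\le0$, and so $\|\zeta-Y(t_*)\|\ge\|\zeta\|$.

Suppose now that $x^k=(\lambda^k,\zeta^k)\in C$ and $T(t_*)x^k-x^k\to0$. Then $\zeta^k\to0$. Since $T(t_*)$ is Lipschitz and $T(t_*)(\lambda,0)=(e^{-t_*}\lambda,0)$, also $\lambda^k\to0$. Thus $Fix(U)=\{0\}$, and $U$ is relatively nonexpansive.

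**Step 3: failure of convergence.** Take $a_1=(1,0)$ and $x_1=(0,(2^{-j})_{j\ge1})$, and write $x_n=(\lambda_n,\zeta_n)\in C$. Let $\Lambda_n$ be the first coordinate of $T(t_n)x_n$, and set
$$\rho_n=\beta_n\lambda_n+(1-\beta_n)\Lambda_n,\qquad c_n=e^{2(\lambda_n-\Lambda_n)}.$$
Then (3.8) reads
$$\lambda_{n+1}=\rho_n+\alpha_n(1-\rho_n),\qquad\zeta_{n+1,j}=(1-\alpha_n)\big(\beta_n+(1-\beta_n)c_ne^{i\omega_jt_n}\big)\zeta_{n,j}.$$

For $b,c\ge0$ we have $|b+ce^{i\varphi}|\ge(b+c)|\cos(\varphi/2)|$. The inequality of weighted means gives $\beta_n+(1-\beta_n)c_n\ge c_n^{1-\beta_n}=e^{2(\lambda_n-\rho_n)}$. Therefore $W_{n,j}=e^{2\lambda_n}|\zeta_{n,j}|$ satisfies
$$W_{n+1,j}\ge(1-\alpha_n)e^{2\alpha_n(1-\rho_n)}|\cos(\omega_jt_n/2)|\,W_{n,j}.$$
Here $W_{1,j}=2^{-j}$ and $W_{n,j}\le e^2$. Whenever (3.9) holds, multiplying over $n\le N_j$ and taking logarithms gives
$$2\sum_{n\le N_j}\alpha_n(1-\rho_n)\le2+(j+1)\log2-\sum_{n\le N_j}\log(1-\alpha_n)=(1+o(1))A_j .$$
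Since $\|x_{n+1}\|\ge\lambda_{n+1}\ge\rho_n$, we obtain
$$\liminf_{j\to\infty}\frac1{A_j}\sum_{n\le N_j}\alpha_n\|x_{n+1}\|\ge\frac12\qquad\text{almost surely}.$$
This proves the almost sure assertion. Fatou's lemma gives the assertion about expectations. ∎

**Corollary 3.1.** *Fix $\tau_n,\sigma_n\ge0$, sequences satisfying (1.2), and a law $\mu$ on $[0,\infty)$. Consider all problems satisfying the standing assumptions in which $E_1,E_2$ have property (U) and each $T(t)$ and $S(t)$ is uniformly continuous on bounded sets. Iteration (1.1) with times (1.3) converges in mean to a point of $\Gamma$, for every such problem and all $\mathbf a,\mathbf x_1$, if and only if $\mu$ satisfies (C).*

*Proof.* Combine Theorems 3.1 and 3.2. ∎

We now dispense with randomness and with continuity of the maps, at the price of restarting. Fix a dense sequence $r_1,r_2,\dots$ in $[0,\infty)$. For $m\ge1$, *run $m$* consists of $m$ steps of (1.1), started from $\mathbf x_1=\mathbf a$. At step $n$ it uses $t_n=s_n=r_j$, where $j$ is the least index in $\{1,\dots,m\}$ that maximizes the integer
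$$\big\lfloor n\,\|\mathbf T(r_j,r_j)\mathbf w_n-\mathbf w_n\|\big\rfloor.\tag{3.10}$$
Each iterate $\mathbf x_n$ of a run receives a *score* $c_n$, defined by
$$c_1=0,\qquad c_{n+1}=(1-\alpha_n)c_n+\alpha_nD(\mathbf x_{n+1},\mathbf a).$$
The score plays the role that the distance from the anchor plays in Haugazeau's method [21]. Let $\mathbf p_m$ be an iterate of largest score among runs $1,\dots,m$. Run $m$ needs $O(m^2)$ evaluations of the semigroups. Only the best point and its score are kept between runs.

**Theorem 3.3.** *Under the standing assumptions alone, $\mathbf p_m\to\Pi_\Gamma\mathbf a$ in norm.*

*Proof.* In every run, (3.3) gives
$$\Delta_{n+1}+c_{n+1}\le(1-\alpha_n)(\Delta_n+c_n)+\alpha_nD(\mathbf x^*,\mathbf a).$$
Since $\Delta_1+c_1=D(\mathbf x^*,\mathbf a)$, induction yields
$$D(\mathbf x^*,\mathbf x_n)\le D(\mathbf x^*,\mathbf a)-c_n.\tag{3.11}$$

For comparison, consider the infinite run in which $j$ is the least maximizer of (3.10) over all of $\mathbb N$. A maximizer exists because orbits are bounded and (3.10) is an integer. By the continuity of orbits, this run satisfies
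$$\sup_{t\ge0}\|\mathbf T(t,t)\mathbf w_n-\mathbf w_n\|\le\|\mathbf T(t_n,t_n)\mathbf w_n-\mathbf w_n\|+\frac1n .$$
Lemma 3.3 therefore applies, and the iterates of this run converge to $\mathbf x^*$. As $\sum\alpha_n=\infty$, their scores converge to $D(\mathbf x^*,\mathbf a)$.

Fix $N$. Suppose that $m$ exceeds $N$ and all the indices chosen in the first $N$ steps of the infinite run. By induction on the step, run $m$ has the same first $N$ steps as the infinite run. Hence the lower limit of the score of $\mathbf p_m$ is at least $D(\mathbf x^*,\mathbf a)$. By (3.11), $D(\mathbf x^*,\mathbf p_m)\to0$, and (R2) finishes the proof. ∎

If u.a.r. does hold, the original deterministic iteration needs no continuity of the maps either. In view of Remark 3.1, the next statement contains Theorem 1.1.

**Corollary 3.2.** *Under the standing assumptions, if $U,V$ are u.a.r. and $t_n,s_n\to\infty$, then (1.1) converges strongly to $\Pi_\Gamma\mathbf a$.*

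*Proof.* Since $\{\mathbf w_n\}$ is bounded, u.a.r. makes both components of $\mathbf T(t_n,s_n)\mathbf w_n$ asymptotically fixed. Along any subsequence considered in Lemma 3.3, these points have the same weak cluster points as $\mathbf w_n$. So that lemma applies. ∎

As an application, let $k_1:C\to\mathbb R$ and $k_2:Q\to\mathbb R$ be convex and lower semicontinuous. The bifunctions $F(x,x')=k_1(x')-k_1(x)$ and $G(y,y')=k_2(y')-k_2(y)$ satisfy Assumption 2.1. With $\phi=\psi=0$, the solution set becomes
$$\Gamma=\{(x,y):\ x\in Fix(U)\cap\operatorname{argmin}_Ck_1,\ y\in Fix(V)\cap\operatorname{argmin}_Qk_2,\ Ax=By\}.$$
Under their respective hypotheses, Theorems 3.1 and 3.3 therefore solve the split equality convex optimization problem of [1, Theorem 3.2] without u.a.r.

## 4. Examples

**Example 4.1** (Semigroups that are not u.a.r.). Translations on $L^p(\mathbb R/\mathbb Z)$, $1<p<\infty$, are surjective linear isometries. They preserve the Bregman distance of $\frac1p\|\cdot\|^p$ and are weakly continuous, so they form a Bregman relatively nonexpansive semigroup. This semigroup is periodic and nontrivial, hence not u.a.r. It is covered by Theorems 3.1 and 3.3.

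For a nonlinear example, fix any times $\tau_n$, let $\alpha_n=1/(n+1)$ and $\beta_n=1/2$, and take the semigroup of Theorem 3.2 for the point mass at $0$. With $t_n=\tau_n$, the sequence (3.8) does not converge to the fixed point. If independent uniform perturbations from $[0,\varepsilon]$ are added to the times, it converges almost surely, however small $\varepsilon>0$ is.

**Example 4.2** (Singular laws). Let $b_1,b_2,\dots$ be independent fair bits. The Cantor law, which is the law of $\sum_k2b_k3^{-k}$, has
$$|\hat\mu(\omega)|=\prod_{k\ge1}|\cos(3^{-k}\omega)|.$$
For large $|\omega|$, one of the numbers $3^{-k}|\omega|$ lies in $[\pi/4,3\pi/4]$, so $|\hat\mu(\omega)|\le2^{-1/2}$. This law is therefore covered by Theorem 3.1(b).

The law of $\sum_{k\ge2}b_k/k!$ also has no atoms. However, $m!\sum_{k>m}1/k!\le1/m$, so $\hat\mu(2\pi m!)\to1$. This law falls under Theorem 3.2.

**Example 4.3** (Sharpness of $\alpha_n\log n\to0$). Consider (3.8) on $\mathbb C=\mathbb R^2$ with
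$$T(t)x=e^{it}x,\qquad a_1=1,\qquad\tau_n=2\pi n,\qquad\alpha_n=\min\{\tfrac12,\ c/\log(n+1)\},$$
where $c>0$ is arbitrary. Let $\mu$ be the average of the point mass at $0$ and the uniform law on $[0,1]$. By Theorem 3.1, $x_n\to0$ in mean.

For $k\ge2$, the range $2^k\le n<2^{k+1}$ contains $\lfloor2^k/l\rfloor$ disjoint blocks of $l=\lfloor k/2\rfloor$ consecutive indices. The probability that $\theta_n$ vanishes identically on none of these blocks is $(1-2^{-l})^{\lfloor2^k/l\rfloor}$, which is summable in $k$. So, almost surely, for every large $k$ there is a block on which $\theta_n=0$.

On such a block, $x_{n+1}-1=(1-\alpha_n)(x_n-1)$. The product of the factors $1-\alpha_n$ over the block tends to $\exp(-c/(2\log2))<1$ as $k\to\infty$. This is incompatible with $x_n\to0$. Hence, almost surely, $x_n$ does not converge to $0$.

## 5. Conclusion

For semigroups whose maps are uniformly continuous on bounded sets, a random perturbation of the times with a law that is not singular removes the u.a.r. and Lipschitz hypotheses from Theorem 1.1. The convergence is in mean, and it is almost sure when $\alpha_n\log n\to0$. Over the class of spaces with property (U), Cramér's condition describes exactly the laws that guarantee convergence in mean. A deterministic restarted iteration removes both hypotheses without any continuity of the maps.

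We have not determined whether (C) suffices without property (U), or whether uniform continuity can be dropped from Theorem 3.1. No rate of convergence is claimed.
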